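# Matched Pairs Are Minimax under Attrition: Exact Constants and a Phase Transition at Twelve Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much the design of an experiment can protect against attrition. Attrition may depend on treatment and on $k\ge5$ continuous covariates, response probabilities are at least $p$, and mean outcomes and response probabilities are Lipschitz. We derive the smallest treatment effect that can be detected by any design and any test, including its exact asymptotic constant. It is attained by matching units in pairs, dropping every pair with an attrited unit, and weighting the remaining pairs according to their covariate differences. Whether pairing is needed depends on $k$. For $k\le11$, coin flips and larger strata attain the same constant when suitably analyzed. For $k\ge13$, they cannot under any analysis: coin flips need $\sqrt{2-p}$ times as many units, and strata of size $m$ need $\sqrt{1+(1-p)(1-2/m)}$ times as many. The results hold under i.i.d. sampling, and also when the worst case is taken conditionally on the covariates.

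## 1 Introduction

In this paper we ask which experimental design, and which analysis, is best when some outcomes will be lost to attrition. The advice available to practitioners is divided. King et al. (2007) and Bruhn and McKenzie (2009) hold that a matched-pair design, analyzed without its broken pairs, offers a protection that classical randomization lacks. Donner and Klar (2000) and Glennerster and Takavarasha (2013) view the loss of the surviving partner as a defect, and advise larger strata.

Bai, Hsieh, Liu and Tabord-Meehan (2024) examine these claims by computing the probability limits of the usual estimators. When attrition is independent of outcomes given the matching variables, dropping pairs recovers a convex weighted average of conditional effects, and so does a fixed effects regression with large strata. Probability limits therefore do not separate the designs. They also cannot reveal whether a better analysis would make the choice of design irrelevant.

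Our objective is to compare designs when each is analyzed as well as possible. We use the criterion by which experiments are usually planned, the minimum detectable effect, and require size and power to be guaranteed over a Lipschitz model. With $k\ge5$ covariates we obtain three results.

First, we find the exact asymptotic minimum detectable effect over all designs and all tests. A matched-pair design attains it with a weighted average of the differences within complete pairs. In particular, dropping the broken pairs costs nothing to first order.

Second, we find the exact minimum detectable effect of coin flips, of large strata, and of strata of each even size. If $k\le11$, all of them are as good as matched pairs. If $k\ge13$, all of them are strictly worse, by an explicit factor that increases with the stratum size and with the amount of attrition.

Third, when $k\ge13$, every design that often gives the same treatment to very similar units is strictly suboptimal. The protection described by King et al. thus exists in a strong sense when there are many covariates: no adjustment after the experiment can reproduce it.

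Our paper is related to three literatures. On attrition in paired experiments, Fukumoto (2022) compares the two standard estimators when pairs are sampled as pairs. Heß and Schmidt (2026) show how to use surviving partners efficiently when attrition is independent of treatment and outcomes, and describe the comparison with larger strata as open.

On design without attrition, Kallus (2018) and Bai (2022) prove optimality properties of matched pairs for unadjusted estimators, and Cytrynbaum (2026) derives minimax rates for the excess variance of such estimators. When all estimators are allowed, stratification does not improve on the efficiency bound for independent assignment (Armstrong, 2022; Bai, Liu, Shaikh and Tabord-Meehan, 2023). Our results show that this first-order equivalence can fail under attrition, and locate the failure.

On functional estimation, our rate $n^{-4/(k+4)}$ is familiar. Close-pair estimators with such rates appear in Robins et al. (2008) and Shen et al. (2020), and Gao and Han (2020) discard poor matches to estimate conditional effects. Lower bounds from correlated perturbations of two nuisance functions go back to Robins et al. (2009), and Aronow and Lopatto (2026) exploit an unknown rough covariate density. The treatment of worst-case bias follows Donoho (1994) and Armstrong and Kolesár (2021). To our knowledge, the exact constants, the comparison of designs and the threshold at twelve are new.

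Section 2 introduces the model, Section 3 states the results, and Section 4 discusses their practical meaning. All proofs are in the Appendix.

## 2 Setup and Notation

Unit $i\in\{1,\dots,n\}$ has covariates $X_i$, potential outcomes $Y_i(1),Y_i(0)$ and potential response indicators $R_i(1),R_i(0)$. Given its treatment $D_i\in\{0,1\}$, we observe $X_i$, $D_i$, $R_i=R_i(D_i)$ and $Y_i=R_iY_i(D_i)$. Write $X^{(n)}=(X_1,\dots,X_n)$, and similarly $D^{(n)}$.

**Assumption 2.1.** The $X_i$ are i.i.d. on $[0,1]^k$ with a density $f$ satisfying $1/2\le f\le2$ and $|f(x)-f(x')|\le1/\log(3\sqrt k/\|x-x'\|)$.

The density is thus continuous, but it need not have any Hölder smoothness. Given $X^{(n)}$, the units' potential outcomes and responses are independent across $i$, with laws $Q(\cdot\mid X_i)$. Under $Q$, let
$$\mu_d(x)=E[Y(d)\mid X=x],\qquad p_d(x)=E[R(d)\mid X=x],\qquad \tau(x)=\mu_1(x)-\mu_0(x).$$
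Fix constants $0<p<1$, $0<\sigma<M$ and $L_Y,L_R>0$, and put $L=L_YL_R$.

**Assumption 2.2.** For $d\in\{0,1\}$:

(a) $(Y(1),Y(0))$ is independent of $(R(1),R(0))$ given $X$.

(b) $p_d\ge p$, $\operatorname{Var}[Y(d)\mid X]\le\sigma^2$ and $|Y(d)|\le M$.

(c) $\mu_d$ is $L_Y$-Lipschitz and $\log p_d$ is $L_R$-Lipschitz.

Parts (a) and (c) are the conditional independence and smoothness conditions of Bai et al. (2024), with explicit bounds.

We study two models. In the *population model*, $(f,Q)$ is any pair satisfying these assumptions, so that units are i.i.d. In the *sample model*, $Q$ may also depend on $X^{(n)}$, though not on the randomization. The second model describes an experimenter who wants a guarantee for the covariates actually recruited.

A *design* is any conditional law of $D^{(n)}$ given $X^{(n)}$, with $D^{(n)}$ conditionally independent of all potential outcomes and responses. Fix $\alpha,\beta\in(0,1/2)$. Under a given design and model, $\delta>0$ is *detectable* if some test rejects

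- with probability at most $\alpha$ whenever $\tau(\cdot)\equiv0$, and
- with probability at least $1-\beta$ whenever $\tau(\cdot)\equiv\tau$ for a constant $\tau\ge\delta$.

The minimum detectable effect $\mathrm{MDE}_n$ is the infimum of the detectable $\delta$. All convex weighted averages of $\tau(\cdot)$ coincide when it is constant. Lower bounds on $\mathrm{MDE}_n$ therefore apply to inference on any of them, including the average treatment effect.

Each model has its own constant $\kappa$, which depends only on $k$. Consider pairs $(g_1,g_2)$ of random 1-Lipschitz functions on $\mathbb R^k$ that vanish at the origin and have jointly stationary increments. Let $\mathcal G$ be the set of functions $\Gamma(r)=E[g_1(r)g_2(r)]$ obtained from such pairs. Define
$$\kappa^{\rm pop}=\inf_{\Gamma\in\mathcal G}\int_{\mathbb R^k}(1-\Gamma(r))^2dr,\qquad \kappa^{\rm sam}=\int_{\mathbb R^k}(1-\|r\|^2)_+^2dr=\frac{8\operatorname{vol}\{\|r\|\le1\}}{(k+2)(k+4)}.$$
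We show in Lemma A.3 that $\kappa^{\rm sam}\le\kappa^{\rm pop}<\infty$. With $z=z_{1-\alpha}+z_{1-\beta}$ the usual sum of normal quantiles, set
$$h_n=\left(\frac{\sigma^2z^2}{L^2p^2\kappa\,n^2}\right)^{1/(k+4)},\qquad \delta_n=2Lh_n^2 .$$

Finally, for any two units $e=\{i,j\}$, let $r_e=\|X_i-X_j\|$ and $\Delta_e=(Y_i-Y_j)(D_i-D_j)$. We call $e$ *split* if $D_i\ne D_j$ and *complete* if $R_iR_j=1$.

## 3 Main Results

### 3.1 Matched-Pair Designs with Attrition

We describe pairs and small strata together. Let $m$ be a fixed even number dividing $n$.

**Assumption 3.1.** The units are partitioned, using $X^{(n)}$, into strata of size $m$. Any two units that are each other's nearest neighbors share a stratum. A uniformly chosen half of each stratum is treated, independently across strata.

A matched-pair design is the case $m=2$. The greedy algorithm, which repeatedly pairs the two closest unmatched units, satisfies the assumption. So does any stratification obtained by merging its pairs into groups of size $m$.

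**Theorem 3.1.** *Let $k\ge5$, and consider either model.*

*(a) Every sequence of designs satisfies $\liminf_n\mathrm{MDE}_n/\delta_n\ge1$.*

*(b) Matched-pair designs satisfy $\mathrm{MDE}_n/\delta_n\to1$. This remains true if tests may use outcomes only through a sum over matched pairs of the form*
$$\sum_eK\big((X_i-X_j)/h_n\big)R_iR_j\Delta_e .$$

Up to normalization, the sum in (b) is the pair fixed effects estimator with pair-level weights. The weights are needed because a complete pair is not unbiased when attrition differs between arms. Its bias can be about $Lr_e^2$, so the test relies on the best matches.

In the sample model the optimal weights are explicit and non-negative, and the procedure remains valid under heterogeneous effects. Let $\omega_e$ be proportional to $(1-r_e^2/h_n^2)_+R_iR_j$ and sum to one over the matched pairs. Define
$$\theta^\omega=\sum_e\omega_e\frac{\tau(X_i)+\tau(X_j)}2,\qquad \hat c_n=\sum_e\omega_e(\Delta_e-Lr_e^2)-z_{1-\alpha}\,\sigma\Big(2\sum_e\omega_e^2\Big)^{1/2}.$$
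These quantities are well defined with probability tending to one.

**Theorem 3.2.** *Let $k\ge5$, and consider a matched-pair design in the sample model, with $\tau(\cdot)$ not necessarily constant. Then*
$$\liminf_n\ \inf P\{\hat c_n\le\theta^\omega\}\ge1-\alpha,\qquad \liminf_n\ \inf_{\tau(\cdot)\ge\delta_n}P\{\hat c_n>0\}\ge1-\beta .$$

A lower confidence bound for any convex weighted average of conditional effects yields a test of $\tau(\cdot)\equiv0$. By Theorem 3.1(a), no other choice of design, weights and confidence bound gives these guarantees at a smaller multiple of $\delta_n$.

### 3.2 Stratified Designs with Attrition

We now turn to the alternatives to pairing. We use $m=\infty$ to denote either of two designs. The first assigns treatment by independent fair coin flips. The second uses a fixed finite partition of $[0,1]^k$ into strata of positive volume, and treats a random half of each, rounded down. Complete randomization is a special case. Let
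$$v_m=1+(1-p)\left(1-\frac2m\right).$$

**Theorem 3.3.** *Consider either model, and a design with $m\in\{4,6,\dots\}\cup\{\infty\}$. Then*
$$\frac{\mathrm{MDE}_n}{\delta_n}\longrightarrow\begin{cases}1&\text{if }5\le k\le11,\\[2pt] v_m^{2/(k+4)}&\text{if }k\ge13.\end{cases}$$

Since $\delta_n$ is proportional to $n^{-4/(k+4)}$, the theorem translates directly into sample sizes.

**Corollary 3.1.** *To match the minimum detectable effect of matched pairs with $n$ units, such a design asymptotically needs $n$ units if $5\le k\le11$, and $\sqrt{v_m}\,n$ units if $k\ge13$.*

The factor $\sqrt{v_m}$ is the same in both models. It does not depend on $\sigma$, the Lipschitz constants, $\alpha$ or $\beta$. Table 1 gives some values.

*Table 1: Additional units required relative to matched pairs when $k\ge13$*

| Attrition bound $1-p$ | $m=4$ | $m=8$ | $m=\infty$ |
|---|---|---|---|
| 10% | 2.5% | 3.7% | 4.9% |
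| 20% | 4.9% | 7.2% | 9.5% |
| 50% | 11.8% | 17.3% | 22.5% |

To see where twelve comes from, take two units at distance about $h_n$. Their other neighbors are typically much farther away, at distance about $n^{-1/k}$. If the two receive the same treatment, they must be compared with these neighbors. Each of the two response indicators can then be used to remove one order of attrition bias, which leaves a bias of order $n^{-3/k}$. This is negligible relative to $n^{-4/(k+4)}$ exactly when $k<12$. Our lower bound shows that for $k>12$ no method avoids a loss.

The loss is not peculiar to stratified designs.

**Theorem 3.4.** *Let $k\ge13$, and consider either model and any sequence of designs. Let $F_n$ be the fraction of the pairs with $r_e\le h_n$ that are not split. Suppose that, for some $\epsilon>0$ and all large $n$, $P\{F_n\ge\epsilon\}\ge\epsilon$ under every density in Assumption 2.1. Then $\liminf_n\mathrm{MDE}_n/\delta_n>1$.*

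**Remark 3.1.** In the sample model the lower bounds use only the uniform density. In the population model they perturb it by $O(1/\log^2n)$ at the scale $h_n$. We do not claim the population results for a density that is known, or known to be Hölder.

**Remark 3.2.** We do not treat $k\le4$, where pairs at distance $h_n$ are no longer rare, or the boundary case $k=12$ of Theorem 3.3. Our designs also exclude rules that observe some responses before assigning other units.

## 4 Recommendations for Empirical Practice

When attrition may depend on treatment and on five or more matching variables, our results give no reason to abandon pairs for larger strata. Pairs are never worse to first order, and with many covariates they are strictly better. Even when larger strata can match them, the analysis we use for that purpose is considerably more elaborate. The matching algorithm should keep the most similar units together, as greedy matching does.

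A researcher who is content with a convex weighted average effect can drop the broken pairs, downweight poor matches and allow for the remaining bias, as in Theorem 3.2. This requires bounds on $L$ and $\sigma$. It does not deliver the average treatment effect, so the cautions of Bai et al. (2024) about interpretation still apply.

Dimensions of this size do occur: Groh and McKenzie (2016) match on thirteen variables. Our comparisons are nevertheless worst-case limits, and convergence can be very slow. They should not be read as predicting a visible jump between eleven and thirteen covariates at ordinary sample sizes.

## References

Armstrong, T. B. (2022): "Asymptotic Efficiency Bounds for a Class of Experimental Designs," arXiv:2205.02726.

Armstrong, T. B. and M. Kolesár (2021): "Finite-Sample Optimal Estimation and Inference on Average Treatment Effects under Unconfoundedness," *Econometrica*, 89, 1141–1177.

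Aronow, P. M. and P. Lopatto (2026): "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

Bai, Y. (2022): "Optimality of Matched-Pair Designs in Randomized Controlled Trials," *American Economic Review*, 112, 3911–3940.

Bai, Y., M. H. Hsieh, J. Liu and M. Tabord-Meehan (2024): "Revisiting the Analysis of Matched-Pair and Stratified Experiments in the Presence of Attrition," *Journal of Applied Econometrics*, 39, 256–268; arXiv:2209.11840.

Bai, Y., J. Liu, A. M. Shaikh and M. Tabord-Meehan (2023): "On the Efficiency of Highly Stratified Experiments," arXiv:2307.15181.

Bruhn, M. and D. McKenzie (2009): "In Pursuit of Balance: Randomization in Practice in Development Field Experiments," *American Economic Journal: Applied Economics*, 1, 200–232.

Cytrynbaum, M. (2026): "The Limits of Experimental Design: Covariate Balance Beyond Low Dimension," arXiv:2608.18057.

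Diaconis, P. and D. Freedman (1980): "Finite Exchangeable Sequences," *Annals of Probability*, 8, 745–764.

Donner, A. and N. Klar (2000): *Design and Analysis of Cluster Randomization Trials in Health Research*, Arnold.

Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Fukumoto, K. (2022): "Nonignorable Attrition in Pairwise Randomized Experiments," *Political Analysis*, 30, 132–141.

Gao, Z. and Y. Han (2020): "Minimax Optimal Nonparametric Estimation of Heterogeneous Treatment Effects," arXiv:2002.06471.

Glennerster, R. and K. Takavarasha (2013): *Running Randomized Evaluations: A Practical Guide*, Princeton University Press.

Groh, M. and D. McKenzie (2016): "Macroinsurance for Microenterprises: A Randomized Experiment in Post-Revolution Egypt," *Journal of Development Economics*, 118, 13–25.

Heß, S. and P. W. Schmidt (2026): "Don't Drop the Singletons: Efficient Inference for Pairwise Experiments with Independent Attrition," arXiv:2608.18973.

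Kallus, N. (2018): "Optimal A Priori Balance in the Design of Controlled Experiments," *Journal of the Royal Statistical Society B*, 80, 85–112.

King, G., E. Gakidou, N. Ravishankar, et al. (2007): "A 'Politically Robust' Experimental Design for Public Policy Evaluation, with Application to the Mexican Universal Health Insurance Program," *Journal of Policy Analysis and Management*, 26, 479–506.

Newey, W. K. and J. M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020): "Optimal Estimation of Variance in Nonparametric Regression with Random Design," *Annals of Statistics*, 48, 3589–3618.

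## A Appendix

### A.1 Conventions and Two Lemmas

Fix $\eta>0$ and put $h=\eta h_n$, $\delta=2Lh^2=\eta^2\delta_n$ and $N=n^2h^k$. Then
$$\delta^2N=\frac{4\sigma^2z^2\eta^{k+4}}{p^2\kappa}.\tag{1}$$
Since $k\ge5$, $nh^k\to0$ at a polynomial rate. Given a constant $A\ge1$, call a pair *close* if $r_e\le Ah$. Let $I_e$ indicate that $e$ is split, and let $s(d)=2d-1$ and $s_i=s(D_i)$. All order symbols are uniform over the model and over pairs.

Because $f\le2$, direct counting gives two facts.

**(C1)** The sum over close pairs of a uniformly bounded symmetric function of $(X_i,X_j)$ has mean $O(N)$ and variance $O(N+n^3h^{2k})=O(N)$.

**(C2)** Let $t\ge h$. The expected number of close pairs with a third unit within distance $O(t)$ is $O(Nnt^k)$. The expected number with a disjoint close pair within distance $O(t)$ is $O(N^2t^k)$.

In particular, all but $o_P(N)$ close pairs overlap no other close pair, and so consist of mutual nearest neighbors.

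Let $\mu=(\mu_1+\mu_0)/2$ and $\lambda=\log(p_1/p_0)$. Condition on $X^{(n)}$, and suppose $e$ is assigned $(1,0)$ or $(0,1)$ with equal probability. It is complete with probability
$$\pi_e^*=\tfrac12\{p_1(X_i)p_0(X_j)+p_0(X_i)p_1(X_j)\}\ge p^2.$$
Given completeness, the log odds of $D_i=1$ are $\lambda(X_i)-\lambda(X_j)$. By Assumption 2.2(a), therefore,
$$E[\Delta_e\mid\text{complete}]=\frac{\tau(X_i)+\tau(X_j)}2+B_e,\qquad \operatorname{Var}[\Delta_e\mid\text{complete}]\le2\sigma^2+L_Y^2r_e^2,\tag{2}$$
where
$$B_e=(\mu(X_i)-\mu(X_j))\tanh\frac{\lambda(X_i)-\lambda(X_j)}2,\qquad |B_e|\le Lr_e^2 .$$

The theorems follow from the next two lemmas, which we prove in Sections A.6–A.8.

**Lemma A.1.** *Let $v\ge1$ and $\eta^{k+4}>v$. Take either $(\pi_e,V)=(1,2\sigma^2v/p^2)$ or, for a matched-pair design and $v=1$, $(\pi_e,V)=(\pi_e^*,2\sigma^2)$. Suppose that, for each $A$, statistics $\psi_e$ are defined on a set of close pairs that is determined by $X^{(n)}$ and omits $o_P(N)$ of them. Suppose that, given $X^{(n)}$ and under a constant effect $\tau\ge0$,*
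$$E\psi_e=\pi_e(\tau-\delta/2+B_e)+o(\tau+\delta),\qquad E\psi_e^2\le\pi_eV+O(\tau^2)+o(1),\qquad E\psi_e^4=O(1).$$
*Suppose also that the $\psi_e$ form conditionally independent groups of bounded size, with covariances $O(\tau^2)+o(1)$ between distinct members of a group.*

*Then $\delta$ is detectable for all large $n$. The test is based on $\sum_eK((X_i-X_j)/h)\psi_e$ and the response indicators, and its worst-case error probabilities have upper limits strictly below $\alpha$ and $\beta$.*

**Lemma A.2.** *There is a bounded, continuous, strictly increasing function $H$ on $(0,\infty)$, depending only on $\alpha$ and $\beta$, with the following property. Let $0<u<1$ and $\epsilon>0$. Let $w=0$, or let $k\ge13$ and $w=1-u$.*

*Then there exist a constant $A$, a constant $\kappa'\in(0,\kappa+\epsilon]$, a mixture of the laws of $X^{(n)}$ allowed by Assumption 2.1, and bounded weights $K_e\ge1-r_e^2/h^2$. The weights are determined by $X^{(n)}$, vanish off close pairs, and satisfy $\sum_eK_e^2=N\kappa'/2+o_P(N)$. For any designs under which $\delta$ is detectable along a subsequence, $\liminf E[H(\mathcal I)]\ge H(z^2)$ along that subsequence, where*
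$$\mathcal I=z^2\eta^{k+4}\frac{\kappa'}{\kappa}\left[\frac{u^2}p+\frac{(1-u)^2}{1-p}\,\hat q\right].\tag{3}$$
*Here $\hat q=1$ if $w=0$, and $\hat q=\sum_eK_e^2I_e/\sum_eK_e^2$ if $w=1-u$.*

### A.2 Proof of Theorem 3.1

For (a), let $\eta<1$ and apply Lemma A.2 with $u=p$ and $w=0$. The bracket in (3) equals one. For small $\epsilon$, $\mathcal I$ is then a constant below $z^2$. Hence $\eta^2\delta_n$ is not detectable for any large $n$.

For (b), let $\eta>1$. On close pairs that are matched together, put $\psi_e=R_iR_j(\Delta_e-\delta/2)$. These statistics are bounded and conditionally independent. By (2), they satisfy Lemma A.1 with $(\pi_e,V)=(\pi_e^*,2\sigma^2)$. ∎

### A.3 Proof of Theorem 3.2

Take $\eta=1$ and $K_e=(1-r_e^2/h^2)_+$, and let $\hat S=\sum_eK_e^2R_iR_j$, summed over matched pairs. By (C1), (C2) and $\int f^2\ge1$, we have $\hat S\ge p^2N\kappa/2-o_P(N)$.

Condition on $X^{(n)}$ and on which pairs are complete. The $\Delta_e$ are then independent and bounded, with moments given by (2). Moreover, $\max_e\omega_e^2/\sum_e\omega_e^2\le1/\hat S\to0$ in probability. The first claim follows from $|B_e|\le Lr_e^2$ and Lindeberg's theorem. Along subsequences where the normalized variance vanishes, Chebyshev's inequality takes its place.

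If $\tau(\cdot)\ge\delta$, the conditional mean of $\sum_e\omega_e(\Delta_e-Lr_e^2)$ is at least $\sum_e\omega_e(\delta-2Lr_e^2)=\delta\sum_e\omega_eK_e$. Dividing by $\sigma(2\sum_e\omega_e^2)^{1/2}$ gives $\delta(\hat S/2\sigma^2)^{1/2}$, which is at least $z-o_P(1)$ by (1). The second claim follows in the same way. ∎

### A.4 Proof of Theorem 3.3

Let $q=m/(2m-2)$, with $q=1/2$ for $m=\infty$. Then $v_m=p+(1-p)/q$.

**Step 1: auxiliary units.** Divide the cube into congruent cells of side $\ell\asymp(n^{-1}\log^4n)^{1/k}$. By a Chernoff bound, with probability tending to one every cell has at least $\log^3n$ units. Discard each close pair that meets a cell met by another close pair. By (C2), this removes $O_P(Nnh^k+N^2\ell^k)=o_P(N)$ pairs.

Let $J=\lceil\log^2n\rceil$. For each remaining pair in turn, choose $3J$ *helpers* from a cell that it meets. Helpers must belong to no close pair. If $m<\infty$, all helpers must also lie in distinct strata containing no member of a close pair. Only $O_P(NJ)$ units ever become unavailable, and the choice fails only if a whole cell is unavailable. It therefore fails for $O_P(NJ/\log^3n)=o_P(N)$ pairs, which we also discard.

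Condition on $X^{(n)}$. For coin flips and for $m<\infty$, the assignments have three properties.

- The helpers receive independent fair coins, independently of the retained pairs.
- Each retained pair is split with probability $q$, and its assignment law is invariant under exchanging the arms.
- The retained pairs form independent groups of bounded size.

For large strata we use Theorem 4 of Diaconis and Freedman (1980). It states that $n'$ draws with and without replacement from a two-color urn of $n''$ balls differ in total variation by at most $4n'/n''$. We have selected $o_P(n)$ units, and every stratum has order $n$ units. The selected assignments are thus within $o_P(1)$ of fair coins in total variation. The strict inequalities in Lemma A.1 allow us to treat them as fair coins.

**Step 2: preliminary estimates.** Divide the helpers of $e=\{i,j\}$ into three batches of size $J$. Let $\hat\mu_d$ be the mean outcome of the first batch's respondents in arm $d$, or zero if there are none. If the second batch has $n_d$ respondents in arm $d$, let $\hat a_d=(J+1)/\{2(n_d+1)\}$. Define $\hat a_d'$ likewise from the third batch.

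For a binomial variable $\mathsf B$ with parameters $(J,\pi)$, we have $E[(J+1)/(\mathsf B+1)]=\{1-(1-\pi)^{J+1}\}/\pi$. Stochastic monotonicity and Assumption 2.2 then give
$$E\hat\mu_d=\mu_d(X_i)+O(\ell),\qquad E\hat a_d=1/p_d(X_i)+O(\ell),\qquad E\hat a_d'=1/p_d(X_i)+O(\ell).\tag{4}$$
By Hoeffding's inequality, the three estimates also converge to these targets in every $L^r$ with $r<\infty$.

In Steps 3 and 4, the statistics $\psi_e$ consequently have bounded fourth moments. Given the assignments of the pairs, they are independent with means $O(\tau)+o(1)$, which verifies the covariance condition of Lemma A.1.

For second moments, we may replace the estimates by their targets at a cost of $o(1)$. Write $a_d=1/p_d(X_i)$. Each $\psi_e$ is then $O(\tau)+o(1)$ plus a linear combination of the two outcome residuals. Given assignments and responses, these residuals are independent and centered, with variances at most $\sigma^2$. It therefore suffices to bound the second moment of each coefficient by $v/p^2+o(1)$.

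**Step 3: upper bound for $k\le11$.** If $e$ is split, let $\psi_e=\hat a_1\hat a_0'R_iR_j(\Delta_e-\delta/2)$. If both units are in arm $d$, let
$$\psi_e=\hat\mu_1-\hat\mu_0-\frac\delta2+s(d)\sum_{i\in e}R_i\big(\hat a_d+\hat a_d'-\hat a_d\hat a_d'R_{i'}\big)(Y_i-\hat\mu_d),$$
where $i'$ is the partner of $i$. This is a higher-order correction in the spirit of Robins et al. (2008), with separate samples for the nuisance estimates as in Newey and Robins (2018).

Given a split, (2) and (4) show that the mean is $(1+o(1))(\tau-\delta/2+B_e)$.

Now suppose both units are in arm $d$. Abbreviate $p_i=p_d(X_i)$ and $\mu_i=\mu_d(X_i)$, and use bars for averages over the pair. Let $a,a',\tilde\mu$ be the means of $\hat a_d,\hat a_d',\hat\mu_d$. Half the mean of the sum in $\psi_e$ is
$$\big[(a+a')\bar p-aa'p_ip_j\big](\bar\mu-\tilde\mu)+\tfrac14(a+a')(p_i-p_j)(\mu_i-\mu_j).$$
The bracket equals
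$$1-(1-a\bar p)(1-a'\bar p)+\tfrac14aa'(p_i-p_j)^2=1+O(\ell^2).$$
Half the mean of the sum is therefore
$$\bar\mu-\tilde\mu+\tfrac12(\log p_i-\log p_j)(\mu_i-\mu_j)+O(\ell^3)+o(h^2).$$
The two arms are equally likely, so the terms $\tilde\mu$ cancel against $E[\hat\mu_1-\hat\mu_0]$. Hence
$$E[\psi_e\mid I_e=0]=\tau-\delta/2+B_e+O(\ell^3)+o(\delta).$$
Since $k\le11$, we have $3/k>4/(k+4)$, and so $\ell^3=o(\delta)$.

Up to $o(1)$, each coefficient has second moment $a_1a_0$ in a split pair. In an unsplit pair it is $a_dE(2-a_dR_{i'})^2=a_d^2$. Both are at most $1/p^2$. Lemma A.1 applies with $v=1$, and Theorem 3.1(a) gives the matching lower bound.

**Step 4: upper bound for $k\ge13$.** Let
$$\psi_e=\frac{I_e}q\,\hat a_1\hat a_0'R_iR_j(\Delta_e-\delta/2)-\Big(\frac{I_e}q-1\Big)\sum_{i\in e}s_i\hat a_{D_i}R_i(Y_i-\hat\mu_{D_i}).$$
By symmetry between the arms, $I_e$ is independent of each single $D_i$. It is thus independent of each summand, and the second term has mean exactly zero. The first term has the required mean by (2) and (4).

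The coefficient of the residual of unit $i$ is $s_ia_{D_i}R_i\{1+I_e(a_{D_{i'}}R_{i'}-1)/q\}$. Given $D_i=d$, its second moment is, up to $o(1)$,
$$a_d\Big(1+\frac{a_{1-d}-1}q\Big)\le\frac1p\Big(1+\frac{1-p}{pq}\Big)=\frac{v_m}{p^2}.$$
Lemma A.1 applies with $v=v_m$.

**Step 5: lower bound for $k\ge13$.** Apply Lemma A.2 with $u=p/v_m$ and $w=1-u$. By Step 1 and Chebyshev's inequality, $\hat q\to q$ in probability. Since $1-u=(1-p)/(qv_m)$, the bracket in (3) tends to $1/v_m$. If $\eta^{k+4}<v_m$ and $\epsilon$ is small, $\mathcal I$ converges to a constant below $z^2$. Hence $\eta^2\delta_n$ is not detectable for any large $n$. ∎

### A.5 Proof of Theorem 3.4

Apply Lemma A.2 with $u=p$, $w=1-p$, $1<\eta\le2$ and $\kappa'\le2\kappa$. The bracket in (3) is $1-(1-p)(1-\hat q)$.

By (C1), the pairs with $(1-\epsilon/2k)h_n<r_e\le h_n$ form a fraction at most $\epsilon/2+o_P(1)$ of those with $r_e\le h_n$. The remaining pairs with $r_e\le h_n$ have $K_e\ge\epsilon/2k$. Outside an event of vanishing probability, $F_n\ge\epsilon$ therefore implies $(1-p)(1-\hat q)\ge c$. Here $c\in(0,1)$ depends only on $\epsilon$, $k$ and $p$. With $x=z^2\eta^{k+4}\kappa'/\kappa$, we obtain
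$$\limsup E[H(\mathcal I)]\le(1-\epsilon)H(x)+\epsilon H((1-c)x).$$
The right side is below $H(z^2)$ if $\eta-1$ and the tolerance in Lemma A.2 are small enough. ∎

### A.6 The Constant $\kappa^{\rm pop}$

In this section $\kappa=\kappa^{\rm pop}$. If a kernel $C(x,x')$ is invariant under a lattice of joint translations, let $[C]$ be the average over a period of $x\mapsto\int C(x,x')^2dx'$.

**Lemma A.3.** *We have $\kappa^{\rm sam}\le\kappa<\infty$, and the following hold for each $\epsilon>0$.*

*(a) There is a bounded, even, compactly supported $K$ with $\int K^2\ge\kappa-\epsilon$ and $|\int K\Gamma|\le\int(K-K^2)$ for all $\Gamma\in\mathcal G$.*

*(b) There is a pair $(g_1,g_2)$ of uniformly bounded, mean-zero random functions on $\mathbb R^k$, with Lipschitz constants bounded by a number below one. Its restrictions to sets at mutual distances exceeding some $A$ are independent. The kernel $C(x,x')=2E[g_1(x)g_2(x')]$ is symmetric and periodic, with $C(x,x)=1$ and $[C]\le\kappa+\epsilon$.*

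*Proof.* The inequality $|\Gamma(r)|\le\|r\|^2$ gives $\kappa\ge\kappa^{\rm sam}$.

For $\rho>0$, define the random field
$$W(x)=\sum_{j\in\mathbb Z^k}\zeta_j\prod_{l=1}^k\cos\Big(\frac\pi2\Big(\frac{x_l}\rho-j_l\Big)\Big)I\Big\{\Big|\frac{x_l}\rho-j_l\Big|\le1\Big\},$$
where the $\zeta_j$ are independent fair signs. It is bounded by $2^k$ and is $O(1/\rho)$-Lipschitz. Its range of dependence is $O(\rho)$, and $EW(x)^2=1$. Take $\rho$ large, shift $W$ uniformly over a period, subtract its value at the origin and divide by $\sqrt2$. Using the result for both functions gives a $\Gamma\in\mathcal G$ equal to one outside a bounded set. Thus $\kappa<\infty$.

(a) The 1-Lipschitz functions vanishing at the origin form a compact space under locally uniform convergence. Stationarity of increments is preserved by mixtures and by weak limits. So $\mathcal G$ is convex and compact. Its elements are even, and $\mathcal G=-\mathcal G$.

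Let $\Gamma_T$ minimize $\int_{\|r\|\le T}(1-\Gamma)^2$ over $\mathcal G$. By compactness, these minima increase to $\kappa$, and the infimum defining $\kappa$ is attained. Let $K=(1-\Gamma_T)I\{\|r\|\le T\}$, with $T$ large. The first-order condition for $\Gamma_T$ is $\int K(1-\Gamma)\ge\int K^2$ for all $\Gamma\in\mathcal G$. Applying it to $\pm\Gamma$ proves (a).

(b) Start from a pair $(g_1,g_2)$ attaining $\kappa$, and put $C_0=1-\Gamma\in L^2(\mathbb R^k)$. After swapping the two functions at random, we may assume that they are exchangeable. We modify this pair in four steps.

*Step 1: removing the linear part.* We use a decomposition that is standard in stochastic homogenization. By the ergodic theorem, each $g_l$ has an almost sure asymptotic slope along each coordinate axis. Collect these slopes in a vector $\gamma_l$. The Lipschitz property makes $\gamma=(\gamma_1,\gamma_2)$ invariant under all translations.

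Summing stationary increments along the coordinate directions gives $g_l(Tx)/T\to\gamma_l\cdot x$ in probability. By equicontinuity, the convergence is locally uniform. Hence $\|\gamma_l\|\le1$, and $\bar g_l(x)=g_l(x)-\gamma_l\cdot x$ is $o_P(T)$ uniformly on balls of radius $O(T)$ about the origin.

For any bounded function $b$, the map $x\mapsto E[b(\gamma)\bar g_l(x)]$ is additive and $o(\|x\|)$. It is therefore zero, so $E[\bar g_l(x)\mid\gamma]=0$. It follows that
$$\Gamma(r)=r^\top E[\gamma_1\gamma_2^\top]r+E[\bar g_1(r)\bar g_2(r)],$$
and the last term is $o(\|r\|^2)$. The matrix is symmetric by exchangeability, so $C_0\in L^2$ forces $E[\gamma_1\gamma_2^\top]=0$.

*Step 2: centering.* Fix a smooth, compactly supported probability density $\varphi$. Set $\varphi_T=T^{-k}\varphi(\cdot/T)$, $\hat g_l=\bar g_l-\int\bar g_l\varphi_T$ and $\bar C=C_0*\varphi_T$. Polarization and exchangeability give
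$$C_T(x,x'):=2E[\hat g_1(x)\hat g_2(x')]=C_0(x-x')-\bar C(x)-\bar C(x')+\int\bar C\varphi_T .$$
By the Cauchy–Schwarz inequality, $\bar C$ and its gradient tend to zero uniformly. By Plancherel's theorem, $\|\bar C\|_2\to0$, and so $\int\bar C\varphi_T=o(T^{-k/2})$. Thus, as $T\to\infty$, the function $C_T(x,x)$ is $1+o(1)$ with Lipschitz constant $o(1)$, and
$$T^{-k}\iint_{[0,T]^{2k}}C_T^2\le\kappa+o(1).$$

*Step 3: localizing.* Fix a large integer $j$, and divide the box $[0,j^2T]^k$ into tiles of side $T$. Let $F$ replace each coordinate by its distance to $2T\mathbb Z$. This map is 1-Lipschitz and sends every tile isometrically onto $[0,T]^k$. Define the cutoffs
$$\Phi(x)=\min\Big\{1,\frac{\operatorname{dist}(x,\partial[0,j^2T]^k)}{jT}\Big\},\qquad \phi(y)=\min\Big\{1,\frac{j\operatorname{dist}(y,\partial[0,T]^k)}T\Big\}.$$
Call a tile *inner* if $\Phi=1$ on it. Draw $\gamma$ once. Then draw a copy of $(\hat g_1,\hat g_2)$ for each inner tile, independently from its conditional law given $\gamma$. On the box, set
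$$g_l^*(x)=\Phi(x)\,\gamma_l\cdot F(x)+\phi(F(x))\,\hat g_l(F(x)),$$
where the second term uses the copy for the tile of $x$ and is omitted outside the inner tiles. These functions are continuous and vanish on the boundary of the box.

By Step 1, the linear terms contribute nothing to $C^*(x,x')=2E[g_1^*(x)g_2^*(x')]$. This kernel equals $\phi(Fx)\phi(Fx')C_T(Fx,Fx')$ when $x$ and $x'$ lie in the same inner tile, and is zero otherwise.

On an inner tile, the gradient of $g_l^*$ is a reflection of $(1-\phi)\gamma_l+\phi\nabla g_l+\hat g_l\nabla\phi$. Elsewhere its norm is at most $1+\sqrt k/j$. Both functions are therefore $\Lambda$-Lipschitz, where
$$\Lambda=1+\sqrt k/j+(j/T)\max\sup_{[0,T]^k}|\hat g_l|$$
and the maximum is over $l$ and the copies. For fixed $j$, $\Lambda$ is bounded and tends to $1+\sqrt k/j$ in probability.

Reweight the law by $\Lambda^2/E\Lambda^2$, and multiply both functions by $(E\Lambda^2)^{1/2}/\Lambda$ and by a common fair sign. This preserves $C^*$, makes the means zero, and gives the deterministic Lipschitz bound $1+\sqrt k/j+o(1)$. Finally, fill $\mathbb R^k$ with independent copies of the box. Then $[C^*]\le\kappa+o(1)$.

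*Step 4: restoring the diagonal.* Let $\Upsilon(x)=1-C^*(x,x)$. For large $T$, this function is bounded by two, is 1-Lipschitz, and has mean square $O(1/j)$. With new independent copies $W,W'$ of the field above, replace $g_1^*$ and $g_2^*$ by
$$g_1^*+\tfrac12(\rho^{-1/2}\Upsilon W+\rho^{1/2}W'),\qquad g_2^*+\tfrac12(\rho^{1/2}W+\rho^{-1/2}\Upsilon W').$$
The new kernel is
$$C^*(x,x')+\tfrac12(\Upsilon(x)+\Upsilon(x'))E[W(x)W(x')].$$
It is symmetric and equals one on the diagonal. The Lipschitz constants grow by $O(\rho^{-1/2})$, and the norm $[\,\cdot\,]^{1/2}$ grows by $O(\rho^{k/2}j^{-1/2})$.

Choose $\rho$ large, then $j$ large, and then $T$ a large multiple of $\rho$. A dilation of space by a factor close to one brings the Lipschitz bound below one and completes the construction. ∎

### A.7 Proof of Lemma A.1

In the sample model take $K(r)=(1-\|r\|^2)_+$. In the population model take $K$ from Lemma A.3(a), with $\int K^2>v\kappa/\eta^{k+4}$. Let $K_e=K((X_i-X_j)/h)$, and choose $A$ so that $K_e$ vanishes off close pairs. We first show that
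$$\Big|\sum_e\pi_eK_eB_e\Big|\le\frac\delta2\sum_e\pi_e(K_e-K_e^2)+o_P(\delta N).\tag{5}$$
Omitting $o_P(N)$ pairs does not affect this statement. In the sample model it holds term by term, since $|B_e|\le Lr_e^2=\delta(1-K_e)/2$ whenever $K_e>0$.

In the population model, (C1) allows us to replace both sums by their expectations. Extend $\mu$ and $\lambda$ to $\mathbb R^k$ without increasing their Lipschitz constants. Let $\pi(x)$ be $1$ or $p_1(x)p_0(x)$, according to the choice of $\pi_e$. Draw $x$ from the density proportional to $\pi f^2$, and put
$$g_1(r)=\frac{\mu(x+hr)-\mu(x)}{L_Yh},\qquad g_2(r)=\frac{\lambda(x+hr)-\lambda(x)}{2L_Rh}.$$
A change of variables gives
$$E\sum_e\pi_eK_eB_e=\frac{\delta N}4\int\pi f^2\int K(r)E[g_1(r)g_2(r)]\,dr+o(\delta N),$$
$$E\sum_e\pi_e(K_e-K_e^2)=\frac N2\int\pi f^2\int(K-K^2)+o(N).$$
The functions $g_1,g_2$ are 1-Lipschitz and vanish at the origin. Along any sequence of distributions in the model, their laws thus have weak limit points. Each limit has stationary increments, because shifting $x$ by $O(h)$ changes its density by $o(1)$ in $L^1$. Lemma A.3(a) now gives (5).

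Let $S=\sum_e\pi_eK_e^2$. By (C1), $\sum_eK_e^2=(N/2)\int f^2\int K^2+o_P(N)$. Using (1) and $\int f^2\ge1$, we can choose $\epsilon>0$ such that
$$\delta^2S/V\ge(z+2\epsilon)^2-o_P(1).$$
Let $\hat S=S$ if $\pi_e=1$, and $\hat S=\sum_eK_e^2R_iR_j$ otherwise. In both cases $\hat S=S+o_P(N)$. With $\Psi=\sum_eK_e\psi_e$, reject when
$$\Psi+\delta\hat S/2>(z_{1-\alpha}+\epsilon)(V\hat S)^{1/2}.$$

Inequality (5) implies $\sum_e\pi_eK_e\ge S-o_P(N)$. It follows that the conditional mean of $\Psi$ is at most $-\delta S/2+o_P(\sqrt N)$ when $\tau=0$, and at least $(\tau-\delta/2)S-o_P(\tau N)$ when $\tau\ge\delta$. The conditional variance is at most $VS+O_P(N\tau^2)+o_P(N)$.

Along sequences with $\tau/\delta\to\infty$, Chebyshev's inequality shows that the power tends to one. When $\tau/\delta$ is bounded, apply Lyapunov's theorem to the independent groups, or Chebyshev's inequality if the variance is $o(N)$. The limiting error probabilities are at most the normal tail probabilities beyond $z_{1-\alpha}+\epsilon$ and $z_{1-\beta}+\epsilon$. ∎

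### A.8 Proof of Lemma A.2

We construct two mixtures, indexed by a sign $\pm$. Each uses the same prior on a density $f$ and on functions $\xi,G_0,G_1$. The function $\xi$ will be $L_Y$-Lipschitz and each $\log G_d$ will be $L_R$-Lipschitz. Also, $\xi\to0$ and $G_d\to1$ uniformly over the support of the prior.

Choose constants $p_*\to p$ such that always $p_*G_d\ge p$. Let responses be conditionally independent of outcomes, with $p_d=p_*G_d$. Let $Y(d)=\sigma y(d)+d\delta/2$, where $y(d)\in\{-1,1\}$ and
$$E[\sigma y(d)\mid X=x]=\pm\{\xi(x)+s(d)\delta/4\}.$$
Assumption 2.2 holds for large $n$. The effect is $\delta$ under $+$ and zero under $-$.

The law of $(X^{(n)},D^{(n)})$ is the same under both mixtures. Given these variables, the remaining data are $Z_i=R_iy_i(D_i)$. Let $P_\pm$ be their conditional laws. Write $G_i=G_{D_i}(X_i)$ and $b_i=\xi(X_i)+s_i\delta/4$.

**Step 1: a sufficient structure.** Suppose that, with probability tending to one, the units fall into clusters of bounded size across which both $P_\pm$ factorize. Suppose also that the following hold uniformly over assignments.

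(i) All but $o_P(N)$ close pairs are clusters by themselves and satisfy, for both orderings of $\{i,j\}$,
$$E[G_ib_i]=\frac\delta4s_iuK_e+o(\delta),\qquad E[G_iG_jb_i]=\frac\delta4s_ic_eK_e+o(\delta).\tag{6}$$
Here $c_e=1$ if $e$ is split and $c_e=2u-1+w$ otherwise. The expectations are over the prior, conditional on $X^{(n)}$. We call these pairs *good*.

(ii) On $o_P(N)$ further clusters, $|P_+-P_-|=O(\delta)$.

(iii) On all other clusters, $P_+=P_-$.

We show that this structure implies the lemma. On a cluster, write $P_\pm=P_0(1\pm U)$, where $P_0$ is the average of the two laws. Then $P_0$ approaches the product law giving each $Z_i$ the values $-1,0,1$ with probabilities $p/2,1-p,p/2$. Under $Z\mapsto-Z$, the law $P_0$ is invariant and $U$ changes sign.

Given the functions, $Z_i$ takes a specified value $y\in\{-1,1\}$ with probability $p_*G_i(1\pm yb_i/\sigma)/2$. For a good pair, (6) therefore gives
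$$U=\frac{\delta K_e}{4\sigma}\sum_{i\in e}s_iZ_i\Big[c_eR_{i'}+\frac{u-pc_e}{1-p}(1-R_{i'})\Big]+o(\delta),$$
$$4E_0U^2=\frac{p\delta^2K_e^2}{2\sigma^2}\Big[u^2+\frac{p(c_e-u)^2}{1-p}\Big]+o(\delta^2).$$
If $w=0$, then $(c_e-u)^2=(1-u)^2$. If $w=1-u$, then $(c_e-u)^2=I_e(1-u)^2$. By (1), (ii) and (iii), the sum of $4E_0U^2$ over all clusters is $\mathcal I+o_P(1)$.

The log likelihood ratio is the sum of the independent terms $\log\{(1+U)/(1-U)\}$, each of size $O(\delta)$. Under $P_\pm$, it has mean $\pm\mathcal I/2+o_P(1)$ and variance $\mathcal I+o_P(1)$. Since $\mathcal I$ is bounded above and away from zero, the Berry–Esseen theorem gives a normal approximation that is uniform over assignments.

Let $\lambda_0=\exp(zz_{1-\alpha}-z^2/2)$ and, for a standard normal $\mathsf N$, define
$$H(x)=\sup_c\big[P\{\mathsf N+\sqrt x>c\}-\lambda_0P\{\mathsf N>c\}\big].$$
This function is bounded, continuous and strictly increasing, and $H(z^2)=1-\beta-\lambda_0\alpha$. By the Neyman–Pearson lemma, the power of any test under $P_+$, minus $\lambda_0$ times its size under $P_-$, is at most $H(\mathcal I)+o_P(1)$. If $\delta$ is detectable, averaging over $(X^{(n)},D^{(n)})$ gives $H(z^2)\le E[H(\mathcal I)]+o(1)$, as required.

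**Step 2: a common ingredient.** For independent fair signs $\zeta_1,\zeta_2,\zeta_3$, set
$$\Omega_d(t)=(1+t\,s(d)\zeta_1)\big(1+t\,\zeta_3I\{\zeta_2=s(d)\}\big),\qquad \Xi(t;u',w')=\frac{u'\zeta_1}t+\frac{2w'\zeta_2}{t^2}.$$
For bounded $u',w'$ and $t\to0$, direct expansion gives
$$E\Omega_d=1,\qquad E[\Omega_d\Xi]=s(d)u',\qquad E[\Omega_d\Omega_{d'}\Xi]=s(d)(2u'+w')I\{d=d'\}+O(t^2).\tag{7}$$
These variables let us adjust the moments of single units and of unsplit pairs, while leaving the second expectation in (6) unchanged for split pairs.

**Step 3: the sample model.** Let $f$ be uniform. Put $t=h$ if $w=0$, and $t=h^{2/3}$ otherwise. In both cases $nt^k\to0$. In the second case this is exactly the condition $k>12$.

Let $\rho_e=\min\{r_e/h,1\}$ and $K_e=1-\rho_e^2$. By (C1), we may take $\kappa'=\kappa^{\rm sam}$. We define the functions at the sample points in three cases, using independent signs in different clusters.

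For a unit in no close pair, use a fair sign $\zeta$ and set $G_d=1+s(d)h\zeta$ and $\xi=-\delta\zeta/(4h)$. Then $E[G_ib_i]=0$, so (iii) holds.

For a close pair with no third unit within distance $At$, give its members opposite labels $o_i\in\{-1,1\}$. With a further fair sign $\zeta$, set
$$G_d(X_i)=\big(1+s(d)o_i\zeta\tanh(L_Rh\rho_e/2)\big)\,\Omega_d(t),$$
$$\xi(X_i)=-o_i\zeta L_Yh\rho_e/2+\frac\delta4\,\Xi\big(t;\ uK_e-1+\rho_e^2/2,\ wK_e\big).$$
Up to $o(\delta)$, the first term of $\xi$ contributes $-s_i\delta\rho_e^2/8$ to $E[G_ib_i]$ and $-(s_i-s_j)\delta\rho_e^2/8$ to $E[G_iG_jb_i]$. Adding $s_i\delta/4$ and the contributions from (7) gives (6).

For each remaining unit, set $\xi=0$ and $G_d=1$. By (C2) there are $o_P(N)$ such units. Each is a cluster by itself and satisfies (ii).

It remains to check the Lipschitz conditions. Within a good pair, the differences in $\xi$ and $\log G_d$ have sizes $L_Yh\rho_e\le L_Yr_e$ and $L_Rh\rho_e\le L_Rr_e$. The values $|\xi|$ and $|\log G_d|$ are at most $c_0h$ in the first case and $c_0t$ in the second, with $c_0$ independent of $A$. For any two units at distance $r$ that do not form a good pair, these values are therefore at most $c_0r/A$. A large $A$ gives the required constants on the sample points. We extend the functions to the cube by McShane's theorem, which preserves Lipschitz constants, and truncate them to their original ranges.

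**Step 4: the population model.** The functions can no longer depend on the sample. We instead perturb the density, so that observing a close pair carries a little information about a hidden sign.

*Construction.* Take $(g_1,g_2)$, $C$ and $A\ge1$ from Lemma A.3(b), and let $(\tilde g_1,\tilde g_2)$ be an independent copy. Put $K_e=C(X_i/h,X_j/h)$ and $\kappa'=[C]$. We have
$$1-C(x,x')=E[(g_1(x)-g_1(x'))(g_2(x)-g_2(x'))]\le\|x-x'\|^2,$$
so $K_e\ge1-r_e^2/h^2$ and $\kappa'>0$.

Divide the cube into cells of side $t\asymp n^{-1/k-\iota}$. Choose $\iota>0$ so small that $h^2/t^2\to0$ at a polynomial rate. If $w\ne0$, require the same of $h^2/t^3$. These choices are possible because $k>4$ and $k>12$, respectively.

Let $\nu=1/\log^2n$, and let $\phi(x)$ be the minimum of one and $(\log n)/t$ times the distance from $x$ to the cell boundaries. Give each cell its own independent fair signs $\chi,\zeta_1,\zeta_2,\zeta_3$. Using the signs of the cell containing $x$, define
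$$\begin{aligned}\tilde f(x)&=1+\nu\phi(x)\{\tilde g_1(x/h)+\chi\tilde g_2(x/h)\},\\ G_d(x)&=\{1+s(d)L_Rh\,g_2(x/h)\}\,\Omega_d(\nu t\phi(x)),\\ \xi(x)&=-L_Yh\,g_1(x/h)+\frac{\delta}{4\nu^2}\,\chi\,\phi(x)\,\Xi(\nu t;u,w).\end{aligned}$$

*Membership in the model.* The last term of $\xi$ and the function $\log\Omega_d(\nu t\phi)$ vanish on cell boundaries. By the choice of $t$, their sizes and Lipschitz constants are $o(1)$. The strict Lipschitz bound in Lemma A.3(b) then gives the required conditions on $\xi$ and $G_d$.

The density $f=\tilde f/\int\tilde f$ is $1+O(\nu)$, and its increments over a distance $r$ are $O(\nu\min\{1,r/h\})$. It therefore satisfies Assumption 2.1 for large $n$. By (C1) and periodicity, $\sum_eK_e^2=N\kappa'/2+o_P(N)$ under every such density.

*The prior.* Reweight the joint law of all these random objects by a factor proportional to $(\int\tilde f)^n$. Given $X^{(n)}$, their law is then the original one reweighted by $\prod_i\tilde f(X_i)$. Only $(\tilde g_1,\tilde g_2)$ and the signs $\chi$ are affected.

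*Clusters.* Join two units if they are close or share a cell, and let the clusters be the connected components. Different clusters involve independent variables, and the reweighting is a product over clusters. Hence $P_\pm$ factorize.

The expected number of connected sets of $j$ units is $O(n(nt^k)^{j-1})$, which tends to zero for some fixed $j$. Cluster sizes are thus bounded with probability tending to one. Call a close pair good if it is a whole cluster and $\phi=1$ at both members. Its members then share a cell, since $h=o(t/\log n)$. The expected number of other close pairs is $O(Nnt^k+N/\log n)=o(N)$.

*Property (i).* For a good pair, the mean of $\tilde f(X_i)\tilde f(X_j)$ under the original law is $1+O(\nu^2)$, and the mean of $\chi\tilde f(X_i)\tilde f(X_j)$ is $\nu^2K_e$. Hence
$$E[\chi\mid X^{(n)}]=\nu^2K_e(1+o(1)).$$
By (7), the last term of $\xi$ contributes $\delta s_iuK_e/4$ and $\delta s_i(2u+w)(1-I_e)K_e/4$ to the two expectations in (6), up to $o(\delta)$. Since $C(x,x)=1$ and $Lh^2=\delta/2$, the rest of $b_i$ contributes zero and $-\delta s_jK_e/4+o(\delta)$. Adding these gives (6).

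*Property (iii).* In a cluster without a close pair, the fields $g$ and $\tilde g$ are independent across units. Averaging $\prod_i\tilde f(X_i)$ over $\tilde g$ gives one, so the signs $\chi$ of the cluster remain uniform. Averaging over $g$ replaces the first factor of $G_i$ by one. It also exactly cancels $s_i\delta/4$ against the first term of $\xi$. What remains depends on the sign $\pm$ only through $\pm\chi$. Hence $P_+=P_-$.

*Property (ii).* Consider any cluster of bounded size and any value of its data. Setting $g_1$, $g_2$ and the terms $s_i\delta/4$ to zero changes the probability of this value by $O(h^2)$, because the fields have mean zero. After this change, the probability is $E[\Pi(\pm\chi)\mid X^{(n)}]$. Here $\chi$ is the vector of the cluster's signs, and $\Pi$ averages over its signs $\zeta$. The conditional law of $\chi$ is within $O(\nu^2)$ of uniform. It therefore suffices to show that
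$$\Pi(\chi)-\Pi(-\chi)=O(\delta/\nu^2).\tag{8}$$

Expand the product over units. Each term surviving in (8) has an odd number of factors from $\xi$. These factors are bounded multiples of
$$\frac{\delta}{\nu^2}\,\frac{\zeta_1}{\nu t}\qquad\text{or}\qquad\frac{\delta}{\nu^2}\,\frac{w\zeta_2}{(\nu t)^2},$$
and each is $o(1)$. Some cell's $\zeta_1$ or $\zeta_2$ must occur among them an odd number of times.

If it is $\zeta_1$, the term has mean zero unless it also contains a factor $\nu t\phi\zeta_1$ from some $\Omega_d$. If it is $\zeta_2$, the term has mean zero unless it contains a factor $\nu t\phi\zeta_3I\{\zeta_2=s(d)\}$, and the symmetry of $\zeta_3$ then requires at least two such factors. In either case the term is $O(\delta/\nu^2)$. This proves (8), and with it the lemma. ∎
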